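\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}

\title{Consensus under Generalized Bias on Strongly Connected Graphs: A One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized-bias opinion models of Paz, Rocha, Tob\'on, and
Valencia, agents weigh their disagreements by continuous functions of
the current opinions, never ignore a dissenting neighbor, and keep some
weight on their own view. The main theorem about these models says that
consensus is reached whenever the influence graph is strongly
connected. This paper gives a short, self-contained proof of that
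theorem under its original hypotheses. In the closure of the
trajectory, choose a state whose highest opinion is as low as possible
and, subject to that, is held by as few agents as possible. A single
update shows that this state is a consensus, and convergence follows.
\end{abstract}

\section{Introduction}
\label{sec.intro}

People in a social network revise their opinions after hearing those of
their contacts, and a basic question about any model of this process is
whether it ends in agreement. In the DeGroot model~\cite{degroot}, each
revision is an average with fixed weights, so the question is settled
by the powers of one stochastic matrix.

Cognitive biases make the weights vary. Alvim, Gaspar da Silva, Knight,
and Valencia~\cite{alvim} let the reaction to a neighbor depend on the
difference of opinion. Paz, Rocha, Tob\'on, and Valencia~\cite{paz} let
it depend on all current opinions, which accommodates effects such as
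in-group favoritism. Their main result~\cite[Theorem~2]{paz} asserts
consensus on strongly connected graphs, provided that the bias factors
are continuous, are positive between agents who disagree, and leave
each agent some weight on its own opinion.

The argument in~\cite{paz} goes through primitive matrices,
Perron--Frobenius theory, and $\omega$-limit sets, and two of its
intermediate claims fail as stated (Section~\ref{sec.case}). The
simplest earlier route known to the author is to adapt the elementary
proof of~\cite{alvim}. That proof extracts a limit of the trajectory
and starts a second trajectory from it. It then shows that the extreme
opinions are constant along the whole second trajectory, although they
must eventually move unless the limit is a consensus.

This paper shows that the second trajectory, and both statements about
it, can be dropped. The number of agents holding the highest opinion,
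which~\cite{alvim} follows through time, is used instead to
\emph{choose} a state in the closure of the trajectory. That state has
to be updated only once. The complete proof is
Appendix~\ref{apd.proofs}. It needs no matrices, rates, or auxiliary
convergence theorem.

\section{Preliminaries}
\label{sec.prelim}

Fix a set $A=\{1,\dots,N\}$ of agents. A \emph{state} is a vector
$\x\in[0,1]^N$, whose entry $\x_i$ is the opinion of agent $i$. Its
largest and smallest entries are written $\max\x$ and $\min\x$, and its
\emph{top set} is the non-empty set
\[
  T(\x)=\{i\in A : \x_i=\max\x\}.
\]
The state $\x$ is \emph{consensual} if $T(\x)=A$.

The main proof takes two facts from analysis. A continuous real
function attains its minimum on a non-empty closed subset of $[0,1]^N$.
A continuous map that sends a set into itself also sends the closure of
that set into itself.

\section{Generalized-bias Opinion Models}
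\label{sec.model}

This section recalls the setting of~\cite{paz}.

\begin{definition}
An \emph{influence graph} $G=(A,E,I)$ consists of edges
$E\subseteq A\times A$ and weights $I_{j,i}\in[0,1]$ that are positive
exactly when $(j,i)\in E$. The \emph{neighbors} of $i$ form the set
$A_i=\{j:(j,i)\in E\}$, and for $j\in A_i$ the \emph{normalized
influence} is $\overline{I_{j,i}}=I_{j,i}/\sum_{k\in A_i}I_{k,i}$.
\end{definition}

Self-loops are allowed but not required. The graph is \emph{strongly
connected} if every agent can be reached from every other by a directed
path. In that case, every non-empty proper subset of $A$ is entered by
an edge from outside.

\begin{definition}
An \emph{opinion model} $(G,\x^0,\mu_G)$ consists of an influence
graph, an initial state, and an update function
$\mu_G:[0,1]^N\to[0,1]^N$. Its \emph{trajectory} is given by
$\x^{t+1}=\mu_G(\x^t)$. The set $A$ \emph{converges to consensus} if
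there is a value $v$ such that $\x^t_i\to v$ for all $i\in A$.
\end{definition}

\begin{definition}
\label{def.bias}
An opinion model is a \emph{generalized-bias model} if
\begin{equation}
\label{eq.update}
  \mu_G(\x)_i=\x_i+\sum_{j\in A_i}\overline{I_{j,i}}\,
  \alpha_{i,j}(\x)\,(\x_j-\x_i)
\end{equation}
for \emph{bias factors} $\alpha_{i,j}:[0,1]^N\to[0,1]$ such that:
\begin{enumerate}
\item every $\alpha_{i,j}$ is continuous;
\item $\alpha_{i,j}(\x)>0$ whenever $\x_i\neq\x_j$;
\item for every $i$ and $\x$, some $j\in A_i$ has $\alpha_{i,j}(\x)<1$.
\end{enumerate}
\end{definition}

The neighbor in Condition~3 may depend on the state. A factor may
vanish when the two agents agree, so the factors need not have a
positive lower bound.

\section{Consensus and Scope}
\label{sec.consensus}

This section states the consensus theorem and the one lemma behind it.
It then shows that the same argument reaches some other update
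functions.

\begin{lemma}
\label{lem.step}
In a generalized-bias model, for every state $\x$ and agent $i$:
\begin{enumerate}
\item[(a)] $\min\x\le\mu_G(\x)_i\le\max\x$;
\item[(b)] if $\mu_G(\x)_i=\max\x$, then
  $\{i\}\cup A_i\subseteq T(\x)$.
\end{enumerate}
\end{lemma}

This is the usual maximum principle for weighted averages; compare
\cite[Lemmas~1 and~2]{alvim}. An agent can end a step at the highest
opinion only if it started there together with all its neighbors.

\begin{theorem}[Consensus; Theorem~2 of~\cite{paz}]
\label{thm.main}
In every generalized-bias model with a strongly connected influence
graph, $A$ converges to consensus.
\end{theorem}

To see the idea, rank states by the pair $(\max\x,|T(\x)|)$ in
lexicographic order. One update lowers the rank of every non-consensual
state. The closure of the trajectory is mapped into itself and contains
a state of least rank, so that state is consensual. Once the trajectory
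is near a consensual state, it stays near it.

Appendix~\ref{apd.proofs} proves Lemma~\ref{lem.step} and
Theorem~\ref{thm.main} in full. Nothing between here and the appendix
is needed for those proofs.

\paragraph{Scope of the Argument.}
The earlier route rests on \emph{eventual shrinking}: from any
non-consensual state, the extreme opinions move strictly inward after
finitely many steps~\cite[Corollary~1]{alvim}. The next result
separates the two routes. The one-step argument survives when
continuity is weakened to upper semicontinuity, whereas eventual
shrinking then no longer implies consensus.

\begin{theorem}[Scope]
\label{thm.scope}
Consider opinion models in which every coordinate of $\mu_G$ is upper
semicontinuous and property~(a) of Lemma~\ref{lem.step} holds.
(1)~If property~(b) also holds and $G$ is strongly connected, then $A$
converges to consensus.
(2)~There is such a model that does not converge to consensus, although
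from every non-consensual state two updates strictly lower the maximum
and strictly raise the minimum.
\end{theorem}

\begin{proof}
Part~(1). Define $K$, $v$, and $\y$ as in Appendix~\ref{apd.main}. By
compactness, there are times $t_k$, not necessarily distinct, such that
$\x^{t_k}\to\y$ and $\x^{t_k+1}$ converges to some $\z\in K$. Upper
semicontinuity and~(a) give $\z_i\le\mu_G(\y)_i\le v$ for all $i$.
Hence $\max\z=v$, and $\mu_G(\y)_i=v$ for all $i\in T(\z)$. Now~(b)
gives~\eqref{eq.closed}, and the rest of that proof is unchanged.

Part~(2). Take $N=2$, $\p=[\frac14,\frac34]$, and
$\mu_G(\p)=[\frac12,\frac34]$. For $\x\neq\p$, let
\[
  \mu_G(\x)_i=\x_i+\|\x-\p\|_\infty
  \Bigl(\frac{\x_1+\x_2}{2}-\x_i\Bigr).
\]
This map satisfies~(a). It is upper semicontinuous, being a continuous
map with one coordinate raised at one point. At every non-consensual
state other than $\p$, including $\mu_G(\p)$, both extremes move
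strictly inward in one step, so two steps always suffice. For
$\frac14<r\le\frac12$, the state $[\frac12-r,\frac12+r]$ is sent to
$[\frac12-r',\frac12+r']$ with $r'-\frac14=(r-\frac14)(1-r)>0$. Thus,
from $\x^0=[0,1]$, the two opinions always differ by more than
$\frac12$.
\end{proof}

Part~(1) also yields the consensus theorem for \emph{disagreement-bias
models} on strongly connected graphs~\cite[Theorem~1]{alvim}. There,
with $d=\x_j-\x_i$, the term $\alpha_{i,j}(\x)\,d$
in~\eqref{eq.update} is replaced by a continuous function
$\beta_{i,j}(d)$ with $\beta_{i,j}(0)=0$ and $0<\beta_{i,j}(d)/d<1$ for
$d\ne0$. The update is continuous, and the factors $\beta_{i,j}(d)/d$,
set to $0$ at $d=0$, satisfy Conditions~2 and~3. These factors may be
discontinuous, but the proof of Lemma~\ref{lem.step} does not use
Condition~1.

\section{Vanishing and Uneven Bias: A Case Study}
\label{sec.case}

Two small generalized-bias models illustrate the rank
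$(\max\x,|T(\x)|)$. They also show why the intermediate claims
of~\cite{paz} have to be avoided.

\begin{example}
Take the cycle $1\to2\to3\to1$ with
$\alpha_{i,j}(\x)=|\x_i-\x_j|/2$ and $\x^0=[0,0,1]$. Then
\[
  \x^1=[\tfrac12,0,\tfrac12],\qquad
  \x^2=[\tfrac12,\tfrac18,\tfrac38].
\]
At time~$1$, agent~$1$ gives weight zero to its only neighbor. The
matrix of weights and all its powers then have first row $[1,0,0]$, so
the matrix is not primitive, contrary to~\cite[Lemma~2]{paz}. The rank
still falls, from $(1,1)$ to $(\frac12,2)$ to $(\frac12,1)$.
\end{example}

\begin{example}
Take the path $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ with
unit influences. Let $\alpha_{2,1}=\alpha_{3,4}=1$ and let all other
factors be $0.1$, so that each middle agent favors the nearer end. One
update sends $[0,0.5,0.5,1]$ to $[0.05,0.25,0.75,0.95]$. The squared
Euclidean distance to the line of consensual states grows from $0.5$ to
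$0.53$, whereas the proof in~\cite[Appendix~B]{paz} relies on that
distance decreasing. The rank falls from $(1,1)$ to $(0.95,1)$.
\end{example}

\section{Concluding Remarks}
\label{sec.concl}

This paper proved the consensus theorem of~\cite{paz}, with its
hypotheses unchanged, by applying one update to one extremal state.

The closest earlier proof is that of Alvim et
al.~\cite[Section~3.3]{alvim}. It is written for disagreement-bias
models, but carries over once Lemma~\ref{lem.step} is available. The
one-step bounds and the idea of counting extreme agents are taken from
it. Beyond these, it uses (i)~an iteration of the count to obtain
eventual shrinking, (ii)~convergence of the sequences of maxima and
minima, and (iii)~a convergent subsequence, along which every iterate
of the update is passed to the limit. Here all three are replaced by
the choice of a state of least rank, which is the only use of
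compactness. Examining a non-increasing quantity on a compact invariant
set is the classical idea behind LaSalle's invariance
principle~\cite{lasalle}. The contribution claimed here is the
tie-break by the size of the top set, which makes one step enough.

Nonlinear averaging has a large literature. General consensus theorems
under continuity and shrinking assumptions are due to
Moreau~\cite{moreau}, Krause~\cite{krause}, Lorenz and
Lorenz~\cite{lorenz}, and Mueller-Frank~\cite{mueller}. Matkowski and
Pasteczka~\cite[Theorem~2]{mp} prove convergence for continuous maps
that satisfy~(a) and eventually shrink the range of every
non-consensual state. Pasteczka~\cite{pasteczka} verifies this
shrinking for strict means on strongly connected aperiodic graphs.
Theorem~\ref{thm.main} can be deduced from~\cite{mp}, but step~(i) must
then be supplied, and the cited proof contains the counterparts of~(ii)
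and~(iii). Recently, Paz et al.~\cite{paz26} recovered the
confirmation-bias case of~\cite{alvim}, with self-loops, through weak
ergodicity of matrix products.

Several of these works allow the update rule to change with time, which
the present paper does not. It would be of interest to find an equally
short extremal argument for the fair, partially synchronous schedules
of~\cite{paz26}.

\appendix

\section{Proofs}
\label{apd.proofs}

\subsection{Lemma~\ref{lem.step}}

Put $w_j=\overline{I_{j,i}}\,\alpha_{i,j}(\x)\ge0$ for $j\in A_i$, and
$s=1-\sum_{j\in A_i}w_j$. The normalized influences are positive and
sum to~$1$, so $s>0$ by Condition~3. By~\eqref{eq.update},
\[
  \mu_G(\x)_i=s\,\x_i+\sum_{j\in A_i}w_j\,\x_j
\]
is a weighted average of opinions, which gives~(a). If it equals
$\max\x$, then so does every opinion with positive weight. In
particular, $\x_i=\max\x$. No neighbor $j$ has a lower opinion, because
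Condition~2 would then give $w_j>0$. This proves~(b). \qed

\subsection{Theorem~\ref{thm.main}}
\label{apd.main}

Let $K$ be the closure of $\{\x^t:t\ge0\}$. It is compact, and
$\mu_G(K)\subseteq K$ because $\mu_G$ is continuous by Condition~1. Let
$v$ be the least value of $\max\x$ over $\x\in K$. Among the states of
$K$ with maximum $v$, choose $\y$ with $|T(\y)|$ least.

The state $\z=\mu_G(\y)$ lies in $K$ and has $\max\z\le v$ by
Lemma~\ref{lem.step}(a), so $\max\z=v$. Lemma~\ref{lem.step}(b)
therefore gives
\begin{equation}
\label{eq.closed}
  \{i\}\cup A_i\subseteq T(\y)\qquad\text{for every } i\in T(\z).
\end{equation}
Thus $T(\z)\subseteq T(\y)$, and the choice of $\y$ forces
$T(\z)=T(\y)$. Now~\eqref{eq.closed} says that no edge enters $T(\y)$
from outside. By strong connectivity, $T(\y)=A$, that is,
$\y=[v,\dots,v]$.

Let $\varepsilon>0$. Since $\y\in K$, some $\x^t$ has all its entries
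in $[v-\varepsilon,v+\varepsilon]$. By Lemma~\ref{lem.step}(a), so does
every later state. Hence every opinion converges to $v$. \qed

\end{document}
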